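# ORDER-OPTIMAL ERROR BOUNDS FOR ORTHOGONAL NONNEGATIVE MATRIX FACTORIZATION VIA APPROXIMATE NULL SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Li and Luo proved that a nonnegative matrix $A$ with $n$ columns has an orthogonal nonnegative matrix factorization (ONMF) of inner dimension $r<n$ exactly when $AZ=0$ for some $Z$ with $n-r$ orthonormal columns and $ZZ^\top\le I$ entrywise. This paper gives a quantitative form of their theorem that assumes neither $AZ=0$ nor orthonormality. Let $Z$ have rank at least $n-r$, and let $ZZ^\top$ have nonpositive off-diagonal entries. For $r\le k\le n$, we obtain a nonnegative matrix $C$ with $k$ orthonormal columns such that $I-CC^\top$ is bounded in the Loewner order by $O(\log(2r)+r/(k-r+1))$ times $ZZ^\top/\sigma_{n-r}(Z)^2$. This controls all singular values of $A-ACC^\top$ for all $A$ at once. For $r\ge2$ and $r\le k\le r^2$, including the case $k=r$, the factor is optimal up to an absolute constant. The main step is a Frobenius norm bound with exactly $r$ columns, in which the $i$th squared singular value of $AZ$ has weight $\log(e+r/i)$.

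**Key words.** Orthogonal nonnegative matrix factorization, null space, error bound, Loewner order, clustering.

**MSC codes.** 15A23, 15A45, 90C26

## 1. Introduction

Let $A\in\mathbb R_+^{m\times n}$, $0<r<n$, and $\mathbb O_+^{n\times r}=\{C\in\mathbb R_+^{n\times r}\mid C^\top C=I\}$. Orthogonal nonnegative matrix factorization (ONMF) is the problem

$$\min\|A-BC^\top\|_F^2,\qquad\text{subject to}\quad B\in\mathbb R_+^{m\times r},\ C\in\mathbb O_+^{n\times r}.\tag{1.1}$$

The columns of a feasible $C$ have disjoint supports, which makes (1.1) a clustering model [6]. Pan and Ng [16] studied a convex model for it, and Charikar and Hu [3] obtained a constant-factor approximation through weighted $k$-means.

In [5, Theorem 2.2], Chen, Li and Luo proved that (1.1) has value zero if and only if some $Z\in\mathbb R^{n\times(n-r)}$ satisfies

$$AZ=0,\qquad Z^\top Z=I,\qquad ZZ^\top\le I,\tag{1.2}$$

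where the inequality is entrywise. Their proof shows that the last two conditions force $ZZ^\top=I-CC^\top$ for some $C\in\mathbb O_+^{n\times r}$. Thus the clusters are already present in the zero pattern of $ZZ^\top$. We ask how much follows from the sign condition alone, and consider

$$\Omega_r=\{Z\in\mathbb R^{n\times p}\mid p\ge1,\ \operatorname{rank}Z\ge n-r,\ (ZZ^\top)_{ij}\le0\ \text{ for } i\ne j\}.$$

This set contains every $Z$ satisfying (1.2). It also contains the weighted incidence matrix of every connected graph on $n$ vertices, which need not exhibit any clusters.

The closest quantitative result we know is due to Kwok, Lau, Lee, Oveis Gharan and Trevisan [11, Lemma 3.1]. They approximate one scalar function on a graph by a function with $2k+1$ values, with squared error at most four times its energy divided by the $k$th smallest normalized Laplacian eigenvalue. Their partition depends on the function. Higher-order Cheeger inequalities [12], recently made sharp by Li [13], go in the opposite direction and derive sparse cuts from small eigenvalues. The spectral norm rounding of Sinop [17] and the error bounds of Chen, He and Zhang [4] concern subspaces or matrices that are already nearly feasible. Inequalities of the form (1.3) below also measure the quality of aggregates in algebraic multigrid [15].

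Write $\sigma=\sigma_{n-r}(Z)$ and

$$\kappa(r,k)=\log(2r)+\frac{r}{k-r+1}.$$

This paper makes three contributions.

- For every $Z\in\Omega_r$ and $r\le k\le n$, we prove that some $C\in\mathbb O_+^{n\times k}$ satisfies
$$I-CC^\top\preceq c\,\kappa(r,k)\,\sigma^{-2}ZZ^\top,\tag{1.3}$$
where $c$ is an absolute constant (Theorem 3.2). The factor is $O(r)$ with exactly $r$ columns, and $\lceil r/\log(2r)\rceil$ additional columns reduce it to $O(\log(2r))$. The case $k=r$, $AZ=0$ recovers the sufficiency of (1.2).
- For every $Z\in\Omega_r$, we bound the optimal value of (1.1) by
$$c\,\sigma^{-2}\sum_i\sigma_i(AZ)^2\log(e+r/i)$$
(Theorem 2.7). In particular, the value is $O\big(\sigma^{-2}(\|AZ\|_F^2+r\|AZ\|_2^2)\big)$, with no logarithm. The decay of the weights is the reason that the two terms of $\kappa$ add instead of multiplying.
- For $r\ge2$ and $r\le k\le r^2$, we show that the order of $\kappa(r,k)$ cannot be improved. This holds for the spectral norm error even if $B$ and $C$ may depend on $A$ (Theorem 4.1).

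Section 2 proves the Frobenius norm bound, and Section 3 derives (1.3) from it. Section 4 gives the lower bounds.

**Notation.** Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in nonincreasing order. We use $\preceq$ for the Loewner order, $|\cdot|$ for the Euclidean norm, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. Logarithms are natural, and $a\lesssim b$ means $a\le cb$ with an absolute constant $c$. For $V\succeq0$, let

$$\Theta_r(V)=\sum_i\lambda_i(V)\log(e+r/i).$$

This quantity is monotone in the Loewner order and is at least $\operatorname{tr}V$. The standard facts from matrix analysis that we use are in [8].

## 2. An error bound for ONMF

We first reduce the problem to weighted clustering. Five auxiliary lemmas then lead to Theorem 2.7.

### 2.1. Reduction to weighted clustering

**Lemma 2.1.** *Let $Z\in\Omega_r$ and $\lambda=\sigma^2/2$. After a permutation, $ZZ^\top=\operatorname{diag}(M',M'')$, where either block may be void and $M''\succeq\lambda I$. Moreover, there are a positive vector $w$ and a symmetric matrix $L$ such that*

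$$0\preceq L\preceq M',\qquad Lw=0,\qquad L_{ij}\le0\quad(i\ne j),$$

*and at most $r$ eigenvalues of $L$ are less than $\lambda$.*

*Proof.* Split $ZZ^\top$ into irreducible blocks $M_b$. By the Perron–Frobenius theorem, the smallest eigenvalue $\alpha_b\ge0$ of $M_b$ has a positive eigenvector. Let $M'$ consist of the blocks with $\alpha_b<\lambda$, and let $w$ be the concatenation of their positive eigenvectors. Let $L$ have the corresponding blocks $M_b-\alpha_bI$. Eigenvalues of $L$ below $\lambda$ correspond to eigenvalues of $ZZ^\top$ below $\sigma^2$, of which there are at most $r$. ∎

Let $\mathcal I$ be the index set of $L$. Put $\mu_i=w_i^2$ and $c_{ij}=-L_{ij}w_iw_j\ge0$ for $i\ne j$. Given points $u_i\in\mathbb R^d$, $i\in\mathcal I$, let $U$ have rows $w_iu_i^\top$. Since $Lw=0$,

$$U^\top LU=\sum_{i<j}c_{ij}(u_i-u_j)(u_i-u_j)^\top.\tag{2.1}$$

A partition of $\mathcal I$ defines the orthogonal projector $E=\sum_Pw_Pw_P^\top/|w_P|^2$, where $w_P$ equals $w$ on the part $P$ and vanishes elsewhere. If $\bar u_i$ is the $\mu$-weighted mean of the part containing $i$, then

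$$U^\top(I-E)U=\sum_i\mu_i(u_i-\bar u_i)(u_i-\bar u_i)^\top.\tag{2.2}$$

Replacing the means by other centers increases the right side in the Loewner order. Hence the weighted $k$-means cost

$$D_k(u)=\min_{y_1,\dots,y_k\in\mathbb R^d}\ \sum_i\mu_i\min_j|u_i-y_j|^2$$

is the least trace of (2.2) over partitions into at most $k$ parts.

If the partition has at most $k\le n$ parts, then

$$CC^\top\succeq\operatorname{diag}(E,0)\quad\text{for some }C\in\mathbb O_+^{n\times k}.\tag{2.3}$$

Indeed, start from the columns $w_P/|w_P|$, extended by zero. While there are fewer than $k$ columns, either there is a zero row or some column has two positive entries. In the first case append a coordinate vector. In the second, split that column and normalize both pieces. Each step enlarges the range.

### 2.2. Auxiliary lemmas

Write $\delta_{ij}=|u_i-u_j|$ and $D_k=D_k(u)$. Lemmas 2.2 and 2.3 are the bipoint rounding and the primal-dual construction of Jain and Vazirani [9]. We prove them in the form needed here.

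**Lemma 2.2.** *If $D_r>0$, there is $\tau_0\ge0$ such that $D_k+\tau_0(k-r)\ge D_r/9$ for $1\le k\le|\mathcal I|$.*

*Proof.* Let $f$ be the greatest convex minorant of $k\mapsto D_k$ on $[1,|\mathcal I|]$. It is nonincreasing, and $r<|\mathcal I|$. It suffices to prove $f(r)\ge D_r/9$, since we may then take $-\tau_0$ to be the right slope at $r$.

If $f(r)\ne D_r$, then $f(r)=(1-b)D_{k_1}+bD_{k_2}$ with $k_1<r<k_2$ and $b=(r-k_1)/(k_2-k_1)$. Take optimal lists of $k_1$ and $k_2$ centers. For each center of the first list, select a nearest center of the second. Complete the selection to $k_1$ members of the second list, and add $r-k_1$ of its remaining members uniformly at random.

Consider a point at distances $d_1,d_2$ from the two lists. It is always within $2d_1+d_2$ of a selected center, and it is within $d_2$ with probability at least $b$. Minkowski's inequality and $D_{k_2}\le D_{k_1}$ give

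$$D_r\le bD_{k_2}+(1-b)\big(2\sqrt{D_{k_1}}+\sqrt{D_{k_2}}\big)^2\le9f(r).\qquad∎$$

**Lemma 2.3.** *For every $\tau>0$, there are radii $s_i>0$ and a nonempty set $\mathcal Q\subseteq\mathcal I$ such that*

(i) $|s_i-s_j|\le\delta_{ij}$ *for all $i,j$;*

(ii) $\sum_j\mu_j(s_j^2-\delta_{ij}^2)_+\le\tau$ *for all $i$;*

(iii) $\delta_{qq'}>s_q+s_{q'}$ *for distinct $q,q'\in\mathcal Q$;*

(iv) $\sum_i\mu_is_i^2\ge\tau|\mathcal Q|+D_{\mathcal Q}/9$, *where* $D_{\mathcal Q}=\sum_i\mu_i\min_{q\in\mathcal Q}\delta_{iq}^2$.

*Proof.* Increase all radii from zero at unit speed. An index $q$ becomes *tight* at the first time $t_q$ at which its load $\sum_j\mu_j(s_j^2-\delta_{qj}^2)_+$ equals $\tau$. Stop $s_j$ at the first time $t$ at which some tight $q$ has $\delta_{qj}\le t$. The load of a tight index then stays constant, which gives (ii). All radii eventually stop, because $\mu_js_j^2\le\tau$. Their final values are

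$$s_j=\min_{q\text{ tight}}\max\{t_q,\delta_{qj}\}.\tag{2.4}$$

This gives (i), and also $s_q\le t_q$ for tight $q$.

Scan the tight indices in nondecreasing order of $t_q$. Put $q$ in $\mathcal Q$ unless an index already in $\mathcal Q$ is within distance $2t_q$ of it. Distinct members satisfy $\delta_{qq'}>2\max\{t_q,t_{q'}\}$, so (iii) holds.

If $j$ contributes positively to the load of $q\in\mathcal Q$, then $\delta_{qj}<t_q$ by (2.4). Such a $q$ is therefore unique, and we write $s_j^2=(s_j^2-\delta_{qj}^2)+\delta_{qj}^2$. Every other $j$ is within $3s_j$ of $\mathcal Q$, by (2.4) and the selection rule. Summing with weights $\mu_j$ proves (iv). ∎

The next lemma is a regularized form of the scaling of Tyler [19] and Forster [7]; see also [18].

**Lemma 2.4.** *Let $m_i\ge0$, $y_i\in\mathbb R^d$ and $\Lambda>0$. There is a symmetric matrix $T$ with $0\prec T\preceq I$ such that*

$$\sum_im_i\frac{(Ty_i)(Ty_i)^\top}{1+|Ty_i|^2}\preceq\Lambda I,\qquad\operatorname{tr}(I-T^2)\le\frac1\Lambda\sum_im_i.$$

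*Proof.* The function $\sum_im_i\log(1+y_i^\top Xy_i)+\Lambda(\operatorname{tr}X-\log\det X)$ has compact sublevel sets in $\{X\succ0\}$. At a minimizer,

$$\sum_im_i\frac{y_iy_i^\top}{1+y_i^\top Xy_i}=\Lambda(X^{-1}-I).$$

Multiply on both sides by $T=X^{1/2}$. The matrix sum in the statement then equals $\Lambda(I-T^2)$. It is positive semidefinite and has trace at most $\sum_im_i$. ∎

We also need a Lipschitz way to retain the first few blocks of a vector. Let $z=(z^0,\dots,z^{J+1})$ be a block vector whose last block is a scalar $s>0$. Define

$$n^l=|(z^0,\dots,z^{l-1})|,\qquad\theta^l=(1-n^l/s)_+,\qquad\hat z^l=\frac{s\,z^l}{\max\{s,|z^l|\}},$$

with $n^0=0$. Let $R(z)$ have blocks $\theta^l\hat z^l$ for $0\le l\le J+1$.

**Lemma 2.5.** *For such vectors, $|R(z)|\ge s/4$ and $|R(z)-R(z')|\le8|z-z'|$.*

*Proof.* Let $l_0$ be the last index with $n^{l_0}<s/2$. Then $\theta^l>1/2$ for $l\le l_0$, and $\sum_{l\le l_0}|\hat z^l|^2\ge s^2/4$. This proves the first bound.

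Put $h=|z-z'|$. Since $|s-s'|\le h$ and $|n^l-n'^l|\le h$, we have $|\theta^l-\theta'^l|\le2h/\max\{s,s'\}$. Block $l$ of $R(z)-R(z')$ is

$$\min\{\theta^l,\theta'^l\}(\hat z^l-\hat z'^l)+(\theta^l-\theta'^l)_+\hat z^l-(\theta'^l-\theta^l)_+\hat z'^l.$$

The indices with $\min\{\theta^l,\theta'^l\}>0$ form an initial segment. Before its last index, $\hat z^l=z^l$ and $\hat z'^l=z'^l$. At its last index, $|\hat z^l-\hat z'^l|\le|z^l-z'^l|+|s-s'|$. The first terms therefore form a vector of norm at most $2h$.

Since $\sum_{l:\theta^l>0}|\hat z^l|^2\le2s^2$, the second terms form a vector of norm at most $2\sqrt2h$. The same holds for the third terms. ∎

**Lemma 2.6.** *Given finitely many vectors $v_i$ and numbers $s_i>0$, there is a positive semidefinite matrix $(\gamma_{ij})$ with unit diagonal such that*

$$0\le\gamma_{ij}\le e^{-|v_i-v_j|^2/s_j^2},\qquad s_is_j(1-\gamma_{ij})\le2(s_i-s_j)^2+10|v_i-v_j|^2.$$

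*Proof.* Put $\beta_i(t)=\sqrt{30}\,s_i^{-5/2}\,t(s_i-t)_+$ for $t>0$, so that $\int\beta_i^2=1$ and $\int\beta_i^2/t^2=10/s_i^2$. Define

$$\gamma_{ij}=\int_0^\infty\beta_i(t)\beta_j(t)e^{-|v_i-v_j|^2/t^2}\,dt.$$

This matrix is positive semidefinite because Gaussian kernels are. The first bound holds because $t\le s_j$ on the support of the integrand.

If $x=s_i/s_j\le1$, then

$$1-\int\beta_i\beta_j=1-\frac{5x^{3/2}-3x^{5/2}}2=\frac{15}4\int_x^1\sqrt t\,(1-t)\,dt\le\frac{2(s_i-s_j)^2}{s_is_j}.$$

The second bound now follows from $1-e^{-a}\le a$ and $\int\beta_i\beta_j/t^2\le10/(s_is_j)$. ∎

### 2.3. The error bound

As in [11, 12], we test the spectrum of $L$ with Lipschitz functions of the points. The new ingredient is a decomposition of the points by repeated use of Lemma 2.4. It lets us amplify distances only along maps whose squared Frobenius norms have geometrically decreasing bounds.

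**Theorem 2.7.** *Let $Z\in\Omega_r$. In the notation of Section 2.1, any points $u_i\in\mathbb R^d$ satisfy*

$$D_r(u)\lesssim\lambda^{-1}\Theta_r(U^\top LU).\tag{2.5}$$

*Consequently, for every $A\in\mathbb R_+^{m\times n}$ there is $C\in\mathbb O_+^{n\times r}$ such that, with $B=AC\ge0$,*

$$\|A-BC^\top\|_F^2\lesssim\sigma^{-2}\sum_i\sigma_i(AZ)^2\log(e+r/i).\tag{2.6}$$

*Proof.* Put $V=U^\top LU$. For (2.5) we may assume that $D=D_r(u)>0$.

*Step 1: the radii.* Take $\tau_0$ from Lemma 2.2, and apply Lemma 2.3 with

$$\tau=\frac{\tau_0}{18}+\frac{D}{324r}.$$

Since $D_{\mathcal Q}\ge D_{|\mathcal Q|}$, Lemma 2.2 gives $D_{\mathcal Q}+18\tau(|\mathcal Q|-r)\ge D/18$. By Lemma 2.3(iv),

$$\Delta:=\sum_i\mu_is_i^2-r\tau\ge\frac{D_{\mathcal Q}}{18}+\frac D{324}.\tag{2.7}$$

Let $z_i^0\in\mathbb R^{\mathcal Q}$ have coordinates $11(s_q/5-\delta_{iq})_+$. At most one of them is nonzero, by Lemma 2.3(iii). Put

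$$\mathcal A=\{i\mid|z_i^0|<s_i\},\qquad\omega=\sum_{i\in\mathcal A}\mu_is_i^2.$$

If $\delta_{iq}\le s_q/10$ for some $q\in\mathcal Q$, then $|z_i^0|\ge11s_q/10\ge s_i$. Thus every $i\in\mathcal A$ satisfies $s_i\le s_q+\delta_{iq}<11\delta_{iq}$ for all $q\in\mathcal Q$. Hence

$$\omega\le121D_{\mathcal Q}\le2178\Delta.\tag{2.8}$$

*Step 2: the decomposition.* Choose $J\ge1$ with $2^J\tau\ge\omega$, and set $K_0=I$. For $l=1,\dots,J$, apply Lemma 2.4 to the vectors $8K_{l-1}u_i/s_i$, $i\in\mathcal A$, with weights $\mu_is_i^2$ and $\Lambda=2^l\tau$. Call the resulting matrix $T_l$. For all $i\in\mathcal I$, define

$$z_i^l=8T_lK_{l-1}u_i,\qquad K_l=(I-T_l^2)^{1/2}K_{l-1},$$

and finally set $z_i^{J+1}=s_i$. By construction,

$$\|K_l\|_2\le1,\qquad\|K_l\|_F^2\le\frac{\omega}{2^l\tau}\qquad(1\le l\le J),\tag{2.9}$$

$$\delta_{ij}^2=|K_l(u_i-u_j)|^2+\frac1{64}\sum_{t=1}^l|z_i^t-z_j^t|^2\qquad(0\le l\le J),\tag{2.10}$$

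$$\sum_{j\in\mathcal A}\mu_js_j^2\frac{z_j^l(z_j^l)^\top}{s_j^2+|z_j^l|^2}\preceq2^l\tau I\qquad(1\le l\le J+1).\tag{2.11}$$

For $l=J+1$, (2.11) follows from the choice of $J$.

Let $z_i=(z_i^0,\dots,z_i^{J+1})$ and $\rho_i=R(z_i)/|R(z_i)|$, with blocks $\rho_i^l$. We have $|z_i-z_j|^2\le(242+64+1)\delta_{ij}^2$. Any nonzero vectors $a,b$ satisfy $|a||b|\,\big|a/|a|-b/|b|\big|^2\le|a-b|^2$. Lemma 2.5 therefore gives

$$s_is_j|\rho_i-\rho_j|^2\lesssim\delta_{ij}^2.\tag{2.12}$$

If $j\notin\mathcal A$, then $\rho_j^l=0$ for all $l\ge1$. Using $|R(z_j)|\ge s_j/4$ and $\max\{s^2,|z|^2\}\ge(s^2+|z|^2)/2$, we deduce from (2.11) that

$$\sum_j\mu_js_j^2\rho_j^l(\rho_j^l)^\top\preceq32\cdot2^l\tau I\qquad(1\le l\le J+1).\tag{2.13}$$

*Step 3: a test matrix.* Apply Lemma 2.6 to the radii $s_i$ and the vectors $v_i=\sqrt{112}\,(K_0u_i,\dots,K_Ju_i)$. Define

$$\xi_{ij}=\gamma_{ij}\langle\rho_i,\rho_j\rangle^2,\qquad G_{ij}=w_iw_js_is_j\xi_{ij}.$$

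The matrix $G$ is entrywise nonnegative, and it is positive semidefinite by the Schur product theorem. Also $G_{ii}=\mu_is_i^2$. With $\eta=128e^{-14}$, we claim that

$$\sum_j\mu_js_j^2\xi_{ij}\le\tau\big(1+\eta\mathbf 1_{\mathcal A}(i)\big)\qquad(i\in\mathcal I).\tag{2.14}$$

Fix $i$. If $\delta_{ij}<s_j/2$, then $\xi_{ij}\le e^{-112\delta_{ij}^2/s_j^2}\le1-\delta_{ij}^2/s_j^2$. By Lemma 2.3(ii), these indices $j$ contribute at most $\tau$.

Now let $\delta_{ij}\ge s_j/2$. A common nonzero coordinate $q$ of $z_i^0$ and $z_j^0$ would give $\delta_{ij}<2s_q/5<s_j/2$. Hence $\langle\rho_i^0,\rho_j^0\rangle=0$.

Suppose that $\rho_i^l$ and $\rho_j^l$ are both nonzero for some $l\ge1$. Then $|(z_i^0,\dots,z_i^{l-1})|<s_i$, and likewise for $j$. Since $s_i+s_j\le2s_j+\delta_{ij}\le5\delta_{ij}$, equation (2.10) yields

$$|K_t(u_i-u_j)|^2\ge\Big(1-\frac{25}{64}\Big)\delta_{ij}^2\ge\frac{s_j^2}8\qquad(0\le t<l).$$

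It follows that $\gamma_{ij}\le e^{-14l}$. Therefore, whenever $\delta_{ij}\ge s_j/2$,

$$\sqrt{\xi_{ij}}\le\sum_{l\ge1}e^{-7l}|\langle\rho_i^l,\rho_j^l\rangle|.$$

By Minkowski's inequality, (2.13) and the Cauchy–Schwarz inequality, these indices contribute at most

$$\Big(\sum_{l\ge1}e^{-7l}\sqrt{32\cdot2^l\tau}\;|\rho_i^l|\Big)^2\le32\tau\,\mathbf 1_{\mathcal A}(i)\sum_{l\ge1}(2e^{-14})^l\le\eta\tau\mathbf 1_{\mathcal A}(i).$$

This proves (2.14).

*Step 4: a lower bound for $\langle L,G\rangle$.* For any vector $f$, we have $2f_if_jw_is_iw_js_j\le f_i^2\mu_js_j^2+f_j^2\mu_is_i^2$. Together with (2.14), this gives

$$G\preceq\tau I+\eta\tau\operatorname{diag}(\mathbf 1_{\mathcal A}).$$

Let $Q$ be the spectral projector of $G$ for the eigenvalues exceeding $\tau$. Since $\tau Q\preceq G$,

$$\sum_i(\lambda_i(G)-\tau)_+=\langle Q,G-\tau I\rangle\le\eta\sum_{i\in\mathcal A}\tau Q_{ii}\le\eta\omega\le\frac\Delta2,$$

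where the last inequality uses (2.8). The sum of any $r$ or fewer eigenvalues of $G$ is thus at most $r\tau+\Delta/2$. By Lemma 2.1, $L\succeq\lambda(I-P)$ for an orthogonal projector $P$ of rank at most $r$. Hence

$$\langle L,G\rangle\ge\lambda(\operatorname{tr}G-r\tau-\Delta/2)=\lambda\Delta/2.\tag{2.15}$$

*Step 5: an upper bound for $\langle L,G\rangle$.* Choose vectors $F_i$ with $\langle F_i,F_j\rangle=s_is_j\xi_{ij}$. We have $1-\xi_{ij}\le(1-\gamma_{ij})+|\rho_i-\rho_j|^2$. Lemma 2.6 and (2.12) therefore give

$$|F_i-F_j|^2=(s_i-s_j)^2+2s_is_j(1-\xi_{ij})\lesssim\sum_{l=0}^J|K_l(u_i-u_j)|^2.$$

By (2.9), $\lambda_i(K_l^\top K_l)\le\min\{1,\omega/(2^l\tau i)\}$ for $l\ge1$. Moreover, $1+\sum_{l\ge1}\min\{1,2^{-l}x\}\lesssim\log(e+x)$ for $x\ge0$. From (2.1) and von Neumann's trace inequality,

$$\langle L,G\rangle=\sum_{i<j}c_{ij}|F_i-F_j|^2\lesssim\sum_{l=0}^J\langle K_l^\top K_l,V\rangle\lesssim\sum_i\lambda_i(V)\log\Big(e+\frac{\omega}{\tau i}\Big).\tag{2.16}$$

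Put $y=324\Delta/D$, which is at least $1$ by (2.7). The choice of $\tau$ and (2.8) give $\omega/\tau\le2178\,yr$. Since $\log(e+ax)\le a\log(e+x)$ for $a\ge1$, inequalities (2.15) and (2.16) imply $\lambda\Delta\lesssim y\,\Theta_r(V)$. Dividing by $y$ proves (2.5).

Finally, let $a_i$ be the columns of $A$, and take $u_i=a_i/w_i$ for $i\in\mathcal I$. Lemma 2.1 gives

$$U^\top LU\preceq AZZ^\top A^\top,\qquad\sum_{i\notin\mathcal I}|a_i|^2\le\lambda^{-1}\|AZ\|_F^2.$$

Now (2.6) follows from (2.2), (2.3) and (2.5). ∎

*Remark 2.8.* Since $r!\ge(r/e)^r$, we have

$$\sum_{i=1}^r\log(e+r/i)\le\sum_{i=1}^r\log\frac{(e+1)r}{i}\le3r.\tag{2.17}$$

The sum in (2.6) is therefore at most $3r\|AZ\|_2^2+2\|AZ\|_F^2$.

## 3. Characterization of approximate ONMF

The matrix $C$ in Theorem 2.7 depends on $A$. In this section we find one $C$ that serves every $A$. Lemma 3.1 converts bounds on clustering costs into a single matrix inequality, and Theorem 3.2 applies it to $Z$.

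### 3.1. An exchange argument

The proof combines the local exchanges of Arya et al. [1] and Kanungo et al. [10] with a log-determinant barrier. Related uses of spectral barriers and of determinant exchanges appear in [2] and [14].

**Lemma 3.1.** *Let $u_i\in\mathbb R^d$ with $d\le r$. Suppose that $D_r(H^{1/2}u)\le\Theta_r(H)$ for every $H\succeq0$. Then, for every $k\ge r$, there is a partition into at most $k$ parts with*

$$\|U^\top(I-E)U\|_2\lesssim\kappa(r,k).$$

*Proof.* Put $\varepsilon=1/112$ and $\tau=\varepsilon^2$, and let $\zeta>0$ be a number chosen at the end. A *configuration* is a list of $N$ centers together with an assignment of a center $y(i)$ to each index $i$, such that

$$S=\sum_i\mu_i(u_i-y(i))(u_i-y(i))^\top\prec\zeta I.$$

Choose a configuration minimizing $-\log\det(\zeta I-S)+\tau N$. To see that one exists, note that singletons give $S=0$. Discarding unused centers and moving the others to the means does not increase the objective, and this leaves finitely many candidates.

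We will show that $N\le k$ for some $\zeta\lesssim\kappa(r,k)$, which proves the lemma by (2.2). We may suppose that $N>r$.

Let $H=(\zeta I-S)^{-1}$, and measure distances by $|v|_H=|H^{1/2}v|$. Fix an optimal clustering with $r$ centers in this norm. Call these the *reference centers*, and let $o(i)$ be the one assigned to $i$. Put

$$a_i=\mu_i|u_i-y(i)|_H^2,\qquad b_i=\mu_i|u_i-o(i)|_H^2,$$

and write $a(\cdot),b(\cdot)$ for sums over sets of indices. Their totals are $D=\operatorname{tr}(HS)$ and $D^*\le\Theta_r(H)$.

*Step 1: the effect of an exchange.* Suppose that we reassign some indices and change the number of centers by $\nu$. Let $X$ and $Y$ be the new and old contributions of these indices to $S$. Put $\tilde X=H^{1/2}XH^{1/2}$ and $\tilde Y=H^{1/2}YH^{1/2}$, with traces $x$ and $y$. If $x<1$, the result is again a configuration, and

$$\det(I-\tilde X+\tilde Y)\ge\det(I-\tilde X)\big(1+\langle(I-\tilde X)^{-1},\tilde Y\rangle\big)\ge(1-x)(1+y).$$

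Minimality therefore gives

$$(1-x)(1+y)\le e^{\nu\tau}.\tag{3.1}$$

*Step 2: adding a center.* We claim that each reference cluster $O$ satisfies

$$a(O)\le3b(O)+2\tau.\tag{3.2}$$

Make each $i\in O$ with $b_i>\tau$ a separate piece. Group the remaining indices greedily into pieces with $b$-sum in $(\tau,2\tau]$, leaving at most one piece with smaller sum. There are at most $1+b(O)/\tau$ pieces.

Move one piece $W$ to a new center. Place this center at $u_i$ for a piece of the first kind, and at the reference center of $O$ otherwise. Then $x\le\min\{b(W),2\tau\}$, and (3.1) gives

$$a(W)\le\frac{x+e^\tau-1}{1-x}\le\frac32\big(b(W)+\tau\big).$$

Summing over the pieces proves (3.2).

*Step 3: removing or replacing a center.* Map each reference center $o$ to a nearest current center $\pi(o)$. The triangle inequality gives

$$\mu_i|u_i-\pi(o(i))|_H^2\le(\sqrt{a_i}+2\sqrt{b_i})^2\le(1+\varepsilon)a_i+5b_i/\varepsilon.\tag{3.3}$$

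Consider a current center $j$, with cluster $P_j$, that has at most one preimage under $\pi$.

Case (a): there is no preimage. Remove the center $j$, and set $O_j=\emptyset$ and $g_j=\tau/2$.

Case (b): there is one preimage $o$, with reference cluster $O_j$. Replace the center $j$ by $o$, assign $O_j$ to $o$, and set $g_j=a(O_j)$.

In both cases, assign each $i\in P_j\setminus O_j$ to $\pi(o(i))$, which is a center other than $j$. By (3.3), the new and old costs $x,y$ of this exchange are at most

$$h_j=a(O_j)+b(O_j)+2a(P_j)+5b(P_j)/\varepsilon,$$

and

$$y-x\ge a(O_j)-b(O_j)-\varepsilon a(P_j)-5b(P_j)/\varepsilon.$$

We claim that

$$g_j\le3b(O_j)+\varepsilon a(P_j)+5b(P_j)/\varepsilon+2\varepsilon h_j.\tag{3.4}$$

If $h_j\le\varepsilon$, then (3.1) gives $y-x+1-e^{\nu\tau}\le xy\le\varepsilon h_j$. Here $1-e^{\nu\tau}$ is at least $\tau/2$ in case (a) and is zero in case (b), so (3.4) follows. If $h_j>\varepsilon$, then $\tau<\varepsilon h_j$. In that event (3.4) is immediate in case (a), and it follows from (3.2) in case (b).

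Let $g$ be the sum of all the $g_j$. The sets $P_j$ are disjoint, and so are the sets $O_j$. Summing (3.4) gives

$$g\le7\varepsilon D+(14+5/\varepsilon)D^*.\tag{3.5}$$

*Step 4: counting the centers.* Let $N_0$ be the number of current centers with no preimage. Let $r'$ be the number of reference centers that share their image with another reference center. Then $N\le N_0+(r-r')+r'/2$. Since $N>r$, we obtain

$$N-r\le N_0\le2g/\tau,\qquad r'\le2N_0.$$

Apply (3.2) to these $r'$ reference clusters. The remaining reference clusters occur in case (b), so

$$D\le\sum_{j\text{ in case (b)}}g_j+3D^*+4\tau N_0\le8g+3D^*.$$

Substituting this into (3.5) and using $56\varepsilon=1/2$ gives $g\le1150D^*$. Hence there is an absolute constant $c_1$, independent of $\zeta$, such that

$$N-r+D\le c_1D^*.\tag{3.6}$$

The matrices $H$ and $S$ commute, and $H=(I+HS)/\zeta$, where $HS\succeq0$ has trace $D$. By (2.17) and $d\le r$,

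$$D^*\le\Theta_r(H)\le\frac{3r+D\log(e+r)}\zeta.\tag{3.7}$$

Choose

$$\zeta=c_1\Big(\log(e+r)+\frac{3r}{k-r+1}\Big).$$

Then (3.6) and (3.7) give $N-r\le3c_1r/\zeta<k-r+1$. Thus $N\le k$. ∎

### 3.2. Obtaining the factors from $Z$

**Theorem 3.2.** *There is an absolute constant $c$ with the following property. Let $0<r<n$, $r\le k\le n$ and $Z\in\Omega_r$. Then some $C\in\mathbb O_+^{n\times k}$ satisfies*

$$I-CC^\top\preceq c\Big(\log(2r)+\frac r{k-r+1}\Big)\frac{ZZ^\top}{\sigma_{n-r}(Z)^2}.\tag{3.8}$$

*For this $C$, every $A\in\mathbb R_+^{m\times n}$ satisfies, with $B=AC\ge0$,*

$$\sigma_i(A-BC^\top)\le\sqrt{c\,\kappa(r,k)}\ \frac{\sigma_i(AZ)}{\sigma_{n-r}(Z)}\qquad\text{for all }i.\tag{3.9}$$

*Here lists of singular values are extended by zeros.*

*Proof.* Apply Lemma 2.1. If $\mathcal I$ is empty, then $I\preceq ZZ^\top/\lambda$ and any $C$ works. Otherwise, let $\Phi$ consist of orthonormal eigenvectors of $L$ for its $d\le r$ eigenvalues below $\lambda$. Let $\Lambda$ be the diagonal matrix of these eigenvalues.

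For $t>0$, put $U=\Phi(\Lambda+tI)^{-1/2}$, and let $u_i$ be the corresponding points. Then $U^\top LU\preceq I$. For every $H\succeq0$, inequality (2.5) gives

$$D_r(H^{1/2}u)\lesssim\lambda^{-1}\Theta_r(H^{1/2}U^\top LUH^{1/2})\le\lambda^{-1}\Theta_r(H).$$

After rescaling the points, Lemma 3.1 provides a partition into at most $k$ parts such that $U^\top(I-E)U\preceq c_2\kappa\lambda^{-1}I$. Here $\kappa=\kappa(r,k)$ and $c_2$ is absolute. Equivalently,

$$\Phi^\top(I-E)\Phi\preceq c_2\kappa\lambda^{-1}(\Lambda+tI).$$

There are finitely many partitions, so one of them satisfies this inequality with $t=0$.

Write any vector as $f=f'+f''$, where $f'=\Phi\Phi^\top f$. Then

$$|(I-E)f|\le\Big(\frac{c_2\kappa}\lambda f'^\top Lf'\Big)^{1/2}+\Big(\frac1\lambda f''^\top Lf''\Big)^{1/2}\le\Big(\frac{c_2\kappa+1}\lambda f^\top Lf\Big)^{1/2}.$$

Together with $L\preceq M'$, $I\preceq M''/\lambda$ and (2.3), this proves (3.8).

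Finally, $(A-BC^\top)(A-BC^\top)^\top=A(I-CC^\top)A^\top$. Hence (3.9) follows from (3.8) and the monotonicity of eigenvalues. ∎

**Corollary 3.3.** *Let $A\in\mathbb R_+^{m\times n}$ and $0<r<n$. For any Schatten or Ky Fan norm $\|\cdot\|$, put*

$$e_r=\min_{B\ge0,\ C\in\mathbb O_+^{n\times r}}\|A-BC^\top\|,\qquad e_r'=\inf_{Z\in\Omega_r}\frac{\|AZ\|}{\sigma_{n-r}(Z)}.$$

*Then $e_r'\le e_r\lesssim\sqrt r\,e_r'$.*

*Proof.* The upper bound is (3.9) with $k=r$. For the lower bound, take an optimal pair $(B,C)$ and complete $C$ to an orthogonal matrix $[C,Z]$, as in [5]. Then $Z\in\Omega_r$, $\sigma_{n-r}(Z)=1$ and $AZ=(A-BC^\top)Z$. ∎

## 4. Lower bounds

Two examples account for the two terms of $\kappa(r,k)$. In both, $Z$ is the oriented vertex-edge incidence matrix of a graph, so $ZZ^\top$ is its Laplacian.

**Example 4.1.** Suppose that $q=k-r+1$ satisfies $1\le q\le r$, and put $s=\lfloor r/q\rfloor$. Take $q$ disjoint stars with $s$ leaves each, together with $r-qs$ isolated vertices. Then $n=r+q=k+1$. The largest Laplacian eigenvalue is $s+1$, with multiplicity $q=n-r$. Hence $Z\in\Omega_r$ and $\sigma^2=s+1>r/q$.

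Let the rows of $A$ be the indicator vectors of the individual leaves, of the individual isolated vertices, and of the $q$ stars. The nonzero rows of $AZ$ form a signed permutation matrix, so $\|AZ\|_2=1$.

Any $C\in\mathbb O_+^{n\times k}$ has a zero row or two proportional rows. Thus $C^\top f=0$ for some unit vector $f$ with at most two nonzero entries. If these entries sit at the center $i$ and a leaf $j$ of one star, then

$$|Af|^2=f_j^2+(f_i+f_j)^2\ge1/3.$$

In all other cases $|Af|^2\ge1$. Since $(A-BC^\top)f=Af$, every $B$ satisfies

$$\|A-BC^\top\|_2^2\ge\frac13\ge\frac{r}{3(k-r+1)}\,\frac{\|AZ\|_2^2}{\sigma^2}.\tag{4.1}$$

Hypercubes are the standard source of logarithmic losses in spectral partitioning [12, Section 4.4]. They play the same role here.

**Example 4.2.** Let $r\ge2$, $k\le r^2$ and $d=\lceil20\log r\rceil\le22\log r$. Take the hypercube $\{-1,1\}^d$, so that $n=2^d>r^2$. Its Laplacian has eigenvalues $2j$ with multiplicities $\binom dj$. If $\sigma^2=2j$, then

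$$r<\sum_{t\le j}\binom dt\le44^j\Big(1+\frac1{44}\Big)^d\le44^j\sqrt r.$$

Hence $\sigma^2\ge(\log r)/4$.

Let $A$ have columns $a_x=\frac12(\mathbf 1+x,\mathbf 1-x)\in\mathbb R_+^{2d}$. Then $|a_x|^2=d$, and $AZ$ has exactly $d$ nonzero singular values, all equal to $\sqrt n$.

For $C\in\mathbb O_+^{n\times k}$ and any $B$, each column of $BC^\top$ is a multiple of one of $k$ unit vectors $b_t=(b_t',b_t'')$. Let $\phi_t\in\mathbb R^d$ be a unit vector of which $b_t'-b_t''$ is a multiple. The Cauchy–Schwarz inequality gives

$$\langle a_x,b_t\rangle^2\le\frac12\big(d+\langle x,\phi_t\rangle^2\big).$$

For a uniformly random $x$ and an independent standard Gaussian $g$,

$$\mathbb E\,e^{\langle x,\phi_t\rangle^2/4}=\mathbb E\,e^{g\langle x,\phi_t\rangle/\sqrt2}\le\mathbb E\,e^{g^2/4}=\sqrt2.$$

By Jensen's inequality, $\mathbb E\max_t\langle x,\phi_t\rangle^2\le4\log(\sqrt2k)\le d/2$. It follows that

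$$\|A-BC^\top\|_F^2\ge\sum_x\big(d-\max_t\langle a_x,b_t\rangle^2\big)\ge nd/4.\tag{4.2}$$

The residual has $2d$ rows, so

$$\|A-BC^\top\|_2^2\ge\frac n8\ge\frac{\log r}{32}\,\frac{\|AZ\|_2^2}{\sigma^2}.\tag{4.3}$$

**Theorem 4.1.** *Let $r\ge2$ and $r\le k\le r^2$. There are $n>k$, a nonnegative matrix $A$ with $n$ columns, and $Z\in\Omega_r$ with $AZ\ne0$, such that every $B$ and every $C\in\mathbb O_+^{n\times k}$ satisfy*

$$\|A-BC^\top\|_2^2\ge\frac{\kappa(r,k)}{128}\,\frac{\|AZ\|_2^2}{\sigma_{n-r}(Z)^2}.$$

*Proof.* If $r/(k-r+1)\le2\log r$, then $\kappa(r,k)\le4\log r$ and (4.3) applies. Otherwise $k-r+1\le r$ and $\kappa(r,k)\le2r/(k-r+1)$, so (4.1) applies. ∎

*Remark 4.2.* Bound (2.6) is also attained, up to an absolute constant, at intermediate ranks of $AZ$. Let $r=qr_0$ with $r_0\ge2$, and take the direct sum of $q$ copies of Example 4.2 with parameter $r_0$. Then $\sigma^2\ge(\log r_0)/4$, and $AZ$ has $qd$ nonzero singular values, all equal to $2^{d/2}$. Since

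$$\sum_{i\le qd}\log(e+r/i)\le qd\big(1+\log(e+r_0/d)\big),$$

the right side of (2.6) is $O(qd2^d)$.

Each of the $r$ unit vectors $b_t$ has more than half of its squared norm in at most one copy. In every other copy it satisfies $\langle a_x,b_t\rangle^2\le d/2$. At least half of the copies receive at most $2r_0\le r_0^2$ vectors in this way. The proof of (4.2) applies to each of these copies, so the optimal value of (1.1) is at least $qd2^d/8$.

## 5. Conclusions

The sign condition in the null space characterization of Chen, Li and Luo remains informative without orthonormality and without the equation $AZ=0$. Every $Z\in\Omega_r$ yields a nonnegative factor with $k$ orthonormal columns, for any $r\le k\le n$, whose residual is controlled by $AZ$ for all $A$ at once. For $r\ge2$ and $r\le k\le r^2$, the worst-case loss in the squared error has order exactly $\log(2r)+r/(k-r+1)$.

These are existence results. The constants from the proofs are large, and we do not claim an efficient algorithm for the factor in Theorem 3.2. We also make no optimality claim for $k>r^2$.

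## References

[1] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit, *Local search heuristics for k-median and facility location problems*, SIAM J. Comput., 33 (2004), pp. 544–562.

[2] J. Batson, D. A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput., 41 (2012), pp. 1704–1721.

[3] M. Charikar and L. Hu, *Approximation algorithms for orthogonal non-negative matrix factorization*, in Proc. AISTATS, 2021, arXiv:2103.01398.

[4] X. Chen, Y. He, and Z. Zhang, *Tight error bounds for the sign-constrained Stiefel manifold*, SIAM J. Optim., 35 (2025), pp. 302–329.

[5] X. Chen, W. Li, and Q. Luo, *Orthogonal nonnegative matrix factorization via minimization over the null space*, manuscript.

[6] C. Ding, T. Li, W. Peng, and H. Park, *Orthogonal nonnegative matrix t-factorizations for clustering*, in Proc. 12th ACM SIGKDD, 2006, pp. 126–135.

[7] J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, J. Comput. System Sci., 65 (2002), pp. 612–625.

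[8] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2012.

[9] K. Jain and V. V. Vazirani, *Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation*, J. ACM, 48 (2001), pp. 274–296.

[10] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu, *A local search approximation algorithm for k-means clustering*, Comput. Geom., 28 (2004), pp. 89–112.

[11] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan, *Improved Cheeger's inequality: Analysis of spectral partitioning algorithms through higher order spectral gap*, in Proc. STOC, 2013, arXiv:1301.5584.

[12] J. R. Lee, S. Oveis Gharan, and L. Trevisan, *Multiway spectral partitioning and higher-order Cheeger inequalities*, J. ACM, 61 (2014), Article 37.

[13] Y. Li, *A sharp higher-order Cheeger inequality*, arXiv:2609.35369, 2026.

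[14] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie, *Combinatorial algorithms for optimal design*, in Proc. COLT, 2019.

[15] A. Napov and Y. Notay, *An algebraic multigrid method with guaranteed convergence rate*, SIAM J. Sci. Comput., 34 (2012), pp. A1079–A1109.

[16] J. Pan and M. Ng, *Orthogonal nonnegative matrix factorization by sparsity and nuclear norm optimization*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 856–875.

[17] A. K. Sinop, *How to round subspaces: A new spectral clustering algorithm*, in Proc. SODA, 2016, arXiv:1503.00827.

[18] Y. Sun, P. Babu, and D. P. Palomar, *Regularized Tyler's scatter estimator: Existence, uniqueness, and algorithms*, IEEE Trans. Signal Process., 62 (2014), pp. 5143–5156.

[19] D. E. Tyler, *A distribution-free M-estimator of multivariate scatter*, Ann. Statist., 15 (1987), pp. 234–251.
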